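\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem*{notation}{Notation}
\def\N{\mathcal N}
\def\C{\mathcal C}
\def\F{\mathbb F_q}
\def\E{\mathbb E}

\title[A Short Proof of the LP Bound for Robust LRCs]{A Short Proof of the Linear Programming Bound for Robust Locally Repairable Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A robust locally repairable code keeps several small repair groups available for a failed node while other nodes are down. Tebbi, Chan and Sung bounded the size of such linear codes by a small linear program. They derived it from the MacWilliams identity by symmetrising a program of exponential size. We give a short self-contained proof that needs neither the identity nor the large program, and rests on the non-negativity of a mean square. The bound is obtained exactly as they state it when the repair groups are non-empty. If empty groups are counted, it holds with one extra term, and a binary code of length four shows that this term cannot always be dropped. For non-empty repair groups, the argument also gives their necessary conditions for update-efficient codes. It further extends the bound to non-linear codes whose repair equations are bijective in each symbol.
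\end{abstract}

\maketitle

\section{Introduction}

When a node of a storage network fails, its content is rebuilt from other nodes. A locally repairable code keeps the number of these helper nodes small \cite{GHSY}. Since a helper may itself be unavailable, Tebbi, Chan and Sung \cite{ITW,TCS} introduced $(r,\beta,\Gamma,\zeta)$ robust locally repairable codes. In such a code, every node keeps $\zeta$ repair groups of size at most $r$ after any $\Gamma$ further failures, and the minimum distance exceeds $\beta$. Their main result \cite[Theorem 4.2]{TCS} bounds the size of a linear code of this kind by a linear program with $O(N)$ variables, where $N$ is the code length.

Their proof counts the dual codewords on every support, using the MacWilliams identity. We observe that an exact count is unnecessary. A single parity check supplies a test function, and expanding one square then gives the inequality that the program requires.

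This paper makes the following contributions.
\begin{itemize}
\item We prove the bound from first principles. The whole proof consists of Lemma~\ref{lem} and the two averages in the proof of Theorem~\ref{main}. It uses no characters, no duality theorem and no auxiliary optimisation problem.
\item We make explicit a convention that the bound needs. As printed in \cite{TCS}, it holds when the repair groups are non-empty, and also for every non-zero code if $q\ge3$ or $\zeta=1$. It can fail for a binary code with a node that always stores zero. With one extra term it holds without exception.
\item For non-empty repair groups, the same argument gives the conditions of \cite{TCS} for update-efficient codes. It also gives the bound for non-linear codes whose repair equations are bijective in each symbol.
\end{itemize}

Section~\ref{sec:back} reviews earlier work and Section~\ref{sec:codes} gives the definitions. The bound is proved in Section~\ref{sec:lp}. Update efficiency is treated in Section~\ref{sec:update} and empty repair groups in Section~\ref{sec:disc}. Section~\ref{sec:concl} concludes.

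\section{Background and Related Works}\label{sec:back}

The linear programming method is due to Delsarte \cite{Del}. Elementary proofs of his inequalities were given by Simonis and de Vroedt \cite{SdV} and by Kim and Toan \cite{KT}.

The only earlier proof of the robust bound that we know of is the one in \cite{ITW,TCS}. It has four steps.
\begin{enumerate}
\item The MacWilliams identity \cite{MS} is invoked for support enumerators.
\item A program with one variable for each set of nodes is set up and linearised.
\item That program is shown to be invariant under permutations, so that by convexity it has a symmetric optimum.
\item Like terms are collected.
\end{enumerate}
Our proof replaces the first step by Lemma~\ref{lem} and omits the second and third. The counting in the fourth step is kept, and is applied directly to the code.

Other programs have been developed for different repair conditions. Agarwal \emph{et al.} \cite{ABHMT} use a product association scheme for disjoint repair groups. Gruica, Jany and Ravagnani \cite{GJR} prove a MacWilliams-type identity for a refined weight distribution. Li, Wei and Xiong \cite{LWX} treat non-linear $(r,\delta)$ codes. Kang and Xiong \cite{KX} refine their program, and \cite{KXHL} covers several disjoint repair groups. The last three papers are the closest in method to ours. They average over the repaired coordinate directly, as we do, and they apply the Cauchy--Schwarz inequality to the fibres of a local projection. They obtain positivity from character sums and work with Krawtchouk transforms.

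Two ingredients of Lemma~\ref{lem} are classical. Identity \eqref{repr} is the projection formula of the Hoeffding, or Efron--Stein, decomposition \cite{Hoe,ES}. Its use to show $\varphi\ge0$ is Delsarte's idempotent argument. Both are proved below. The step that we have not seen in this setting is to test the same identity against a parity check, which yields the repair constraint without duality.

\begin{notation}
Let $\N=\{1,\dots,N\}$. The bracket $[P]$ is $1$ if $P$ holds and $0$ otherwise. An $m$-set is a set with $m$ elements. Terms with a vanishing binomial coefficient are omitted. Statement numbers in \cite{TCS} refer to its arXiv text.
\end{notation}

\section{Linear Locally Repairable Codes}\label{sec:codes}

Let $\C\subseteq\F^N$ be a linear code, in which node $i$ stores coordinate $i$. A \emph{parity check} is a non-zero vector $h$ with $h\cdot x=0$ for all $x\in\C$. A set $R\subseteq\N\setminus\{i\}$ is a \emph{repair group} of $i$ if $R\cup\{i\}$ is the support of a parity check.

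\begin{definition}[{\cite[Definition 3.4]{TCS}}]\label{def}
Let $0\le\Gamma<N$ and $\zeta\ge1$. The code $\C$ is an $(r,\beta,\Gamma,\zeta)$ \emph{robust locally repairable code} if it meets two criteria.
\begin{enumerate}
\item \textbf{Robust Local Recovery (RLR).} For each node $i$ and each $\Gamma$-set $\gamma\subseteq\N\setminus\{i\}$, node $i$ has $\zeta$ distinct repair groups of size at most $r$ that are disjoint from $\gamma$.
\item \textbf{Global Recovery (GR).} Distinct codewords differ in more than $\beta$ coordinates.
\end{enumerate}
\end{definition}

We call the code \emph{proper} if the $\zeta$ groups in RLR can always be chosen non-empty. The empty set repairs $i$ only if $i$ is a \emph{zero node}, meaning that $x_i=0$ for all $x\in\C$. Hence a code without zero nodes is proper.

For $s\subseteq\N$, let $A_s$ be the number of pairs $(x,y)\in\C^2$ that differ exactly on $s$, divided by $|\C|$. For a linear code, this is the number of codewords with support $s$. For $w\subseteq\N$ put
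\[
\kappa_w(x,y)=\prod_{j\in w}\bigl(q[x_j=y_j]-1\bigr),
\qquad
\varphi(w)=\frac1{|\C|^2}\sum_{x,y\in\C}\kappa_w(x,y).
\]
Each factor of $\kappa_w$ is $-1$ or $q-1$, so
\begin{equation}\label{phi}
|\C|\,\varphi(w)=\sum_{s\subseteq\N}A_s\,(-1)^{|w\cap s|}(q-1)^{|w\setminus s|}.
\end{equation}

\section{Linear Programming Bounds}\label{sec:lp}

\begin{lemma}\label{lem}
For every $w\subseteq\N$ we have $\varphi(w)\ge0$. If $w$ is the support of a parity check, then $\varphi(w)\ge q-1$.
\end{lemma}

\begin{proof}
Call $g:\F^N\to\mathbb R$ \emph{balanced} if it depends only on the coordinates in $w$, and sums to zero when any one of these runs through $\F$ with the others fixed. Let $\E$ denote the mean over $z\in\F^N$. For balanced $g$,
\begin{equation}\label{repr}
\E\,\kappa_w(x,z)\,g(z)=g(x).
\end{equation}
Indeed, multiply out $\kappa_w$. A term that takes $-1$ from the $j$th factor contributes zero, as we see by summing over $z_j$. The remaining term is $q^{|w|}[z=x\text{ on }w]$, and it contributes $g(x)$.

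The function $f(z)=|\C|^{-1}\sum_{x\in\C}\kappa_w(x,z)$ is balanced, because each summand is. By \eqref{repr}, $\E fg$ is the mean of $g$ on $\C$. Taking $g=f$ gives $\varphi(w)=\E f^2\ge0$.

If the parity check $h$ has support $w$, take $g(z)=q[h\cdot z=0]-1$. This function is balanced, equals $q-1$ on $\C$, and has $\E g^2=q-1$. Therefore
\[
0\le\E(f-g)^2=\varphi(w)-2(q-1)+(q-1).\qedhere
\]
\end{proof}

\begin{theorem}\label{main}
Let $\C\subseteq\F^N$ be a proper $(r,\beta,\Gamma,\zeta)$ robust locally repairable code. Then $|\C|$ is at most the optimal value of the following program, in which $0\le t\le N$.
\begin{align}
\textbf{Maximise}\quad&\sum_{t=0}^N\binom Nt a_t\notag\\
\textbf{subject to}\quad&a_t\ge0,\qquad a_0=1,\qquad\sum_{t=1}^{\beta}a_t=0,\label{c1}\\
&b_t=\sum_{u=0}^{t}\sum_{v=0}^{N-t}\binom tu\binom{N-t}v(-1)^u(q-1)^{t-u}a_{u+v}\ \ge0,\label{c2}\\
&\sum_{t=1}^r\binom{N-1-\Gamma}{t}b_{t+1}\ge\zeta(q-1)\sum_{t=0}^N\binom Nt a_t.\label{c3}
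\end{align}
If the sum on the left of \eqref{c3} starts at $t=0$, the bound holds whether or not $\C$ is proper.
\end{theorem}

\begin{proof}
Let $a_m$ be the mean of $A_s$ over the $m$-sets $s$. The objective then equals $\sum_sA_s=|\C|$, and \eqref{c1} holds by GR.

A fixed $m$-set and a random $t$-set meet in $u$ elements with the same probability as a random $m$-set and a fixed $t$-set. This probability is $\binom tu\binom{N-t}{m-u}/\binom Nm$. So, averaging \eqref{phi} over the $t$-sets $w$ and writing $m=u+v$, we obtain
\begin{equation}\label{mean}
b_t=\text{the mean of }|\C|\,\varphi(w)\text{ over the $t$-sets }w.
\end{equation}
Lemma~\ref{lem} now gives \eqref{c2}.

For each pair $(i,\gamma)$ in RLR, the same lemma gives
\begin{equation}\label{local}
\sum_{t=1}^r\ \sum_{\substack{R\subseteq\N\setminus(\gamma\cup\{i\})\\|R|=t}}\varphi(R\cup\{i\})\ge\zeta(q-1).
\end{equation}
Average this over all pairs $(i,\gamma)$. The inner sum has $\binom{N-1-\Gamma}t$ terms, and over all pairs every $(t+1)$-set occurs equally often as $R\cup\{i\}$. By \eqref{mean}, the inner sum therefore averages to $\binom{N-1-\Gamma}t b_{t+1}/|\C|$. This proves \eqref{c3}. If $\C$ is not proper, start the sum in \eqref{local} at $t=0$.
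\end{proof}

The program \eqref{c1}--\eqref{c3} is exactly that of \cite[Theorem 4.2]{TCS}.

\begin{remark}
The exponential-size bound \cite[Theorem 4.1]{TCS} is a by-product. Its variables are the $A_s$, together with numbers $B_w$ that equal $\varphi(w)$ by \eqref{phi}. Apart from the evident conditions on $A_s$, it requires $B_w\ge0$, and it requires \eqref{local}, started at $t=0$, for all $|\gamma|\le\Gamma$. The case $|\gamma|<\Gamma$ follows by enlarging $\gamma$, since $\varphi\ge0$.
\end{remark}

For a linear code, the MacWilliams identity says that $\varphi(w)$ is exactly the number of dual codewords with support $w$. We did not need this fact, and the proof in fact uses no algebraic structure.

\begin{corollary}
Let $Q$ be any alphabet of size $q\ge2$, and let $\C\subseteq Q^N$ be non-empty. Define a parity check with support $w\ne\emptyset$ to be an equation $L((x_j)_{j\in w})=e$ satisfied by all $x\in\C$, where $e\in Q$ and $L:Q^w\to Q$ is bijective in each variable separately. With this meaning of parity check in Definition~\ref{def}, Theorem~\ref{main} holds for $\C$.
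\end{corollary}

\begin{proof}
In Lemma~\ref{lem}, use $g(z)=q[L((z_j)_{j\in w})=e]-1$. It is balanced, equals $q-1$ on $\C$, and has $\E g^2=q-1$. Nothing else changes.
\end{proof}

\section{Cost for Update}\label{sec:update}

The second model of \cite{TCS} appends $K$ source symbols to the $N$ stored symbols.

\begin{definition}\label{def:ue}
An \emph{update-efficient code} with parameters $(r,\beta,\Gamma,\zeta,\delta)$ is a linear code $\C\subseteq\F^{N+K}$ with the following properties.
\begin{enumerate}
\item Projection onto the last $K$ coordinates is a bijection $\C\to\F^K$, and projection onto $\N$ is injective.
\item The projection of $\C$ onto $\N$ is a proper $(r,\beta,\Gamma,\zeta)$ robust locally repairable code.
\item A codeword with exactly one non-zero source symbol has at most $\delta$ non-zero stored symbols.
\end{enumerate}
\end{definition}

\begin{theorem}\label{update}
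If such a code exists, there are real numbers $a_{t_1,t_2}$ and $c_{t_1,t_2}$, for $0\le t_1\le N$ and $0\le t_2\le K$, such that
\begin{multline}\label{d1}
c_{t_1,t_2}=\sum_{u_1,v_1,u_2,v_2}\binom{t_1}{u_1}\binom{N-t_1}{v_1}\binom{t_2}{u_2}\binom{K-t_2}{v_2}\\
\times(-1)^{u_1+u_2}(q-1)^{t_1+t_2-u_1-u_2}\,a_{u_1+v_1,u_2+v_2}
\end{multline}
and
\begin{gather}
a_{t_1,t_2}\ge0,\qquad a_{0,t_2}=[t_2=0],\qquad\sum_{t_1}\binom N{t_1}a_{t_1,t_2}=(q-1)^{t_2},\label{d2}\\
a_{t_1,t_2}=0\quad(1\le t_1\le\beta),\qquad a_{t_1,1}=0\quad(t_1>\delta),\label{d3}\\
c_{t_1,t_2}\ge0,\qquad\sum_{t=1}^{r}\binom{N-1-\Gamma}{t}c_{t+1,0}\ge\zeta(q-1)q^K,\label{d4}\\
c_{0,t_2}=q^K[t_2=0],\qquad\sum_{t_1}\binom N{t_1}c_{t_1,t_2}=(q-1)^{t_2}q^N.\label{d5}
\end{gather}
\end{theorem}

\begin{proof}
Write $w=w_1\cup w_2$, where $w_1$ consists of stored coordinates and $w_2$ of source coordinates. Let $a_{t_1,t_2}$ and $c_{t_1,t_2}$ be the means of $A_w$ and $q^K\varphi(w)$ over the sets with $|w_1|=t_1$ and $|w_2|=t_2$. The count that gave \eqref{mean}, applied in each of the two blocks, gives \eqref{d1}. Conditions \eqref{d2} and \eqref{d3} are immediate from Definition~\ref{def:ue}. Condition \eqref{d4} follows from Lemma~\ref{lem} and the average of \eqref{local}, as before.

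For \eqref{d5}, linearity gives $q^K\varphi(w)=\sum_{x\in\C}\kappa_w(x,0)$. If $w_1=\emptyset$, the factors of $\kappa_w(x,0)$ are independent with mean zero for uniform $x\in\C$. This gives the first equation. For the second, note that
\[
\sum_{w_1\subseteq\N}\kappa_{w_1\cup w_2}(x,0)=\kappa_{w_2}(x,0)\prod_{j\in\N}q[x_j=0].
\]
The right side is $(q-1)^{|w_2|}q^N$ for $x=0$, and it vanishes for every other codeword.
\end{proof}

For $\Gamma=0$ and $\zeta=1$, these are conditions (D1)--(D12) of \cite[Theorem 5.6]{TCS}. The general case is the robust version stated after that theorem. If empty repair groups are counted, the same proof applies with the sum in \eqref{d4} started at $t=0$.

\section{Example and Discussion}\label{sec:disc}

The definition in \cite{TCS} does not exclude an empty repair group, but the term $t=0$ is absent from the program given there. The following example shows that some restriction in the first part of Theorem~\ref{main} is necessary.

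\begin{example}
Let $q=2$ and $\C=\{0000,1110\}$. Node $1$ has the repair groups $\{2\}$, $\{3\}$, $\{2,4\}$ and $\{3,4\}$, and nodes $2$ and $3$ are similar. Node $4$ has the groups $\emptyset$, $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$. So $\C$ is a $(2,2,0,4)$ code, although it is not proper.

For these parameters, \eqref{c1} and \eqref{c2} give $b_2=1+a_4$ and $b_3=1+2a_3-a_4$. Constraint \eqref{c3} reads
\[
3b_2+3b_3\ge4(1+4a_3+a_4),\qquad\text{that is,}\qquad10a_3+4a_4\le2.
\]
Hence the objective $1+4a_3+a_4$ is at most $9/5$, whereas $|\C|=2$.
\end{example}

Among non-zero codes, such a failure requires $q=2$ and $\zeta\ge2$.

\begin{proposition}
Let $\C\ne\{0\}$ be a linear $(r,\beta,\Gamma,\zeta)$ robust locally repairable code, proper or not. If $q\ge3$ or $\zeta=1$, then $|\C|$ is at most the optimal value of the program \eqref{c1}--\eqref{c3}.
\end{proposition}

\begin{proof}
Suppose that $q\ge3$ and $\zeta\ge2$. It suffices to check \eqref{local} at a zero node $i$. At least $\zeta-1$ of its groups $R$ in RLR are non-empty. Each such $R$ is itself the support of a parity check, so
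\[
\varphi(R\cup\{i\})=(q-1)\varphi(R)\ge(q-1)^2.
\]
Since $(\zeta-1)(q-1)\ge\zeta$, inequality \eqref{local} follows.

Suppose that $\zeta=1$. Fix a non-zero node $m$, and overwrite every zero node with a copy of $m$. This preserves $|\C|$ and GR. A repair group of an originally non-zero node remains one after the former zero nodes are deleted from it. For a copy of $m$ and a given $\gamma$, use such a reduced group of $m$ that avoids $\gamma\setminus\{m\}$. This group does not contain $m$, so it avoids $\gamma$. The new code thus satisfies RLR and has no zero nodes, and Theorem~\ref{main} applies to it.
\end{proof}

\section{Conclusion}\label{sec:concl}

The bound of Tebbi, Chan and Sung for proper codes follows from the inequalities $\E f^2\ge0$ and $\E(f-g)^2\ge0$, averaged over sets of nodes. The first gives Delsarte's constraints. The second, with $g$ built from one parity check, gives the repair constraint. Codes that rely on empty repair groups are covered by the same proof once the term $b_1$ is added to that constraint.

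\end{document}
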